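# Fractional Clustering in Robust Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-based tube model predictive control (MPC) guarantees constraint satisfaction when the clusters with a feasible problem contain a partition of the agents. This paper determines which other families of clusters give the same guarantee. We consider linear networks with local polytopic constraints and a horizon of at least three. A family of connected clusters gives the guarantee for every network on a given graph if and only if it carries a *fractional clustering*, a nonnegative solution of an explicit linear system. The five adjacent pairs of a pentagon qualify, whereas the three pairs of a triangle do not. A fractional clustering can be implemented without rounding: each cluster runs its unmodified tube controller on a copy of the state, and each agent averages the inputs proposed to it. Online partition selection can therefore be replaced by a linear program of size polynomial in the numbers of states and admissible clusters, while keeping recursive feasibility and practical stability. If singletons are admissible and clusters have at most $L$ agents, the resulting domain lies between the convex hull of the partitions' domains and $L$ times that hull. The factor can exceed $L-2$ when $L-2$ is a prime power.

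## I. Introduction

Cluster-based, or coalitional, MPC divides a network into groups of agents that each solve one optimization problem [2]. Tube techniques [5] let a group treat the rest of the network as a bounded disturbance. The feasible sets of different partitions are compared in [4], and switching under a dwell time is treated in [3]. Van Dijk, Heemels and Chanfreut Palacio [1] design a tube controller for every admissible cluster, score it by a *cluster mismatch* and a communication penalty, and select the best partition at each step.

These guarantees rest on the clusters being disjoint. At a given state, however, many clusters may have a feasible problem although no partition can be assembled from them. We therefore ask: *which families of feasible clusters prove that the network can be kept within its constraints?*

Overlap has been used in other ways. The inclusion principle expands overlapping subsystems into disjoint ones and contracts a feedback designed for the expansion [6]. In [7], safety controllers share modeled states, but their inputs and controlled states remain partitioned. Interpolation-based MPC splits the state among several controllers, each designed for the whole plant [8]. We are not aware of an earlier answer to the question above.

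Our construction borrows state splitting from [8]. From Scarf's theorem on the $\alpha$-core [10], it borrows the averaging of strategies over a balanced collection of coalitions [9]. Balancedness alone turns out to be insufficient. The missing condition uses product variables in the manner of [11], and its interpretation was suggested by graph-cover decoding [12].

The main contributions, under the tube assumptions of [1] with convex terminal sets and a horizon of at least three, are:

1. a necessary and sufficient linear condition for a family of connected clusters to certify constraint satisfaction for every network on a graph (Theorem 1);
2. an online algorithm that replaces partition selection by a linear program, with a mismatch bound, recursive feasibility and practical stability (Theorems 2–4); and
3. nearly matching bounds on the enlargement of the domain (Theorem 5), and a ring on which overlapping pairs succeed while every noncentralized partition fails (Proposition 1).

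The gains concern cluster size, domain and the complexity of selection. We do not claim fewer communication links or a lower closed-loop cost. As in [1], the selection is made centrally.

Section II states the problem, and Section III characterizes the safe families. Section IV presents the algorithm, Section V compares it with partitions, and Section VI concludes.

*Notation.* The symbols $\oplus$, $\ominus$ and $\operatorname{conv}$ denote the Minkowski sum, the Pontryagin difference and the convex hull. A superscript $+$ marks a successor state, $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ is the Euclidean norm. The bracket $[i\notin D]$ equals one if $i\notin D$ and zero otherwise.

## II. Problem Formulation

### A. Dynamics

Let $G$ be a connected undirected graph on $\mathcal N=\{1,\dots,N\}$, $N\ge2$, with neighbor sets $\mathcal N_i$. A *network on $G$* has dynamics

$$
x_i^+=\sum_{j\in\{i\}\cup\mathcal N_i}(A_{ij}x_j+B_{ij}u_j),\tag{1}
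$$

in which some blocks may be zero. The constraint sets $\mathcal X_i$ and $\mathcal U_i$ are compact convex polytopes with the origin in their interiors, and their products are $\mathcal X$ and $\mathcal U$. A trajectory is *admissible* if its states and inputs lie in these sets. The stage cost is $\ell=\sum_i\ell_i$, where $\ell_i=x_i^\top Q_ix_i+u_i^\top R_iu_i$ and $Q_i,R_i\succ0$.

### B. Cluster-Level Tube-Based MPC

We recall the construction of [1]. A cluster is a nonempty set $C\subseteq\mathcal N$, and $\mathcal C_{\rm adm}$ is the family of admissible clusters. A subscript $C$ stacks vectors and matrices, multiplies constraint sets and sums costs over $C$. Let $\partial C$ be the set of agents outside $C$ with a neighbor in $C$, and define

$$
\mathcal W_C=\bigoplus_{j\in\partial C}(A_{Cj}\mathcal X_j\oplus B_{Cj}\mathcal U_j).
$$

**Assumption 1.** Each $C\in\mathcal C_{\rm adm}$ has the following ingredients.

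1. A gain $K_C$ with $A_{CC}+B_{CC}K_C$ Schur, and a compact convex set $\mathcal E_C\ni0$ with $(A_{CC}+B_{CC}K_C)\mathcal E_C\oplus\mathcal W_C\subseteq\mathcal E_C$.
2. A gain $K_{{\rm f},C}$, a matrix $P_C\succ0$ and a compact convex neighborhood $\mathcal Z_{{\rm f},C}$ of the origin such that, with $A_{\rm f}=A_{CC}+B_{CC}K_{{\rm f},C}$,
$$
A_{\rm f}\mathcal Z_{{\rm f},C}\subseteq\mathcal Z_{{\rm f},C}\subseteq\mathcal X_C\ominus\mathcal E_C,\qquad K_{{\rm f},C}\mathcal Z_{{\rm f},C}\subseteq\mathcal U_C\ominus K_C\mathcal E_C,
$$
and $z^\top(A_{\rm f}^\top P_CA_{\rm f}-P_C)z\le-\ell_C(z,K_{{\rm f},C}z)$ for all $z$.

Fix a horizon $N_{\rm p}\ge3$. The problem of cluster $C$ at a state $\xi$ is

$$
\begin{aligned}
\min_{\mathbf z,\mathbf v}\quad&\Phi_C(\mathbf z,\mathbf v):=\sum_{t=0}^{N_{\rm p}-1}\ell_C(z_t,v_t)+z_{N_{\rm p}}^\top P_Cz_{N_{\rm p}}\\
\text{s.t.}\quad&\xi-z_0\in\mathcal E_C,\quad z_{N_{\rm p}}\in\mathcal Z_{{\rm f},C},\quad z_{t+1}=A_{CC}z_t+B_{CC}v_t,\\
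&z_t\in\mathcal X_C\ominus\mathcal E_C,\quad v_t\in\mathcal U_C\ominus K_C\mathcal E_C\qquad(0\le t<N_{\rm p}).
\end{aligned}\tag{2}
$$

A feasible point is a *candidate at $\xi$*. The set $\mathcal X_C^{\rm feas}\subseteq\mathcal X_C$ of states with a candidate is compact and convex, and it contains the origin. The upper bound of [1] is

$$
\bar J_C(\mathbf z,\mathbf v)=\Big(\sqrt{\Phi_C(\mathbf z,\mathbf v)}+\sqrt{\Gamma_C}\Big)^2,\qquad \Gamma_C=N_{\rm p}\max_{e\in\mathcal E_C}\ell_C(e,K_Ce).
$$

It is convex because $\sqrt{\Phi_C}$ is a norm.

**Lemma 1** ([1], [5]). *Let $(\tilde{\mathbf z},\tilde{\mathbf v})$ be a candidate at $\xi_0$, and let $(\mathbf z^\star,\mathbf v^\star)$ be optimal there. Set*

$$
\nu_t=v_t^\star+K_C(\xi_t-z_t^\star),\qquad \xi_{t+1}=A_{CC}\xi_t+B_{CC}\nu_t+w_t.\tag{3}
$$

1. *If $t<N_{\rm p}$ and $w_0,\dots,w_{t-1}\in\mathcal W_C$, then $(\xi_t,\nu_t)\in\mathcal X_C\times\mathcal U_C$.*
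2. *If all $w_t\in\mathcal W_C$, then $\sum_{t<N_{\rm p}}\ell_C(\xi_t,\nu_t)\le\bar J_C(\tilde{\mathbf z},\tilde{\mathbf v})$.*
3. *If $w_0\in\mathcal W_C$, then shifting the optimizer and appending the terminal feedback gives a candidate $(\hat{\mathbf z},\hat{\mathbf v})$ at $\xi_1$, and $\bar J_C(\hat{\mathbf z},\hat{\mathbf v})\le\bar J_C(\tilde{\mathbf z},\tilde{\mathbf v})-\ell_C(z_0^\star,v_0^\star)$.*

*Proof.* The error $\xi_t-z_t^\star$ stays in $\mathcal E_C$, which gives item 1. The triangle inequality and optimality then give item 2. By the terminal conditions, the shift is feasible and lowers $\Phi_C$ by at least $\ell_C(z_0^\star,v_0^\star)$. Item 3 follows because $(\sqrt s+\sqrt{\Gamma_C})^2-s$ is nondecreasing in $s$. ∎

Let $J_i^{\min}(x_i)$ be the least $N_{\rm p}$-step stage cost of agent $i$, under its own constraints, when it may also choose its neighbors' states and inputs freely in their constraint sets. Then $\sum_iJ_i^{\min}(x_i)$ bounds the cost of every admissible trajectory from $x$ from below. The cluster mismatch is

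$$
\delta_C=\bar J_C-\sum_{i\in C}J_i^{\min}(x_i).
$$

Given penalties $f_{\rm com}(C)\ge0$, the algorithm of [1] minimizes $\sum_{C\in\mathcal P}(\delta_C+f_{\rm com}(C))$ over partitions $\mathcal P\subseteq\mathcal C_{\rm adm}$.

### C. Design Objectives

**Definition 1.** A family $\mathcal F$ of clusters is *safe for $G$* if the following holds for every network on $G$ and all ingredients satisfying Assumption 1 on $\mathcal F$. Whenever $x\in\mathcal X$ and $x_C\in\mathcal X_C^{\rm feas}$ for all $C\in\mathcal F$, an infinite admissible trajectory starts at $x$.

We seek a description of the safe families, and a controller that produces such a trajectory from the cluster problems (2).

## III. Fractional Clusterings & Safe Families

### A. Fractional Clusterings

**Definition 2.** A *fractional clustering* on $\mathcal F$ consists of numbers $\gamma_C\ge0$ and $\mu^j_{CD}\ge0$, indexed by $C,D\in\mathcal F$ and $j\in\partial C\cap D$, such that

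$$
\sum_{C\ni i}\gamma_C=1\qquad(i\in\mathcal N),\tag{4a}
$$

$$
\sum_{D\ni j}\mu^j_{CD}=\gamma_C\qquad(C\in\mathcal F,\ j\in\partial C),\tag{4b}
$$

$$
\sum_{C\ni i,\ C\not\ni j}\mu^j_{CD}=\gamma_D\,[i\notin D]\qquad(D\in\mathcal F,\ j\in D,\ i\in\mathcal N_j).\tag{4c}
$$

A cluster is *active* if $\gamma_C>0$.

Each active cluster will hold a copy of its members' states. By (4b), cluster $C$ sees an outside agent $j$ as a mixture of the copies of $j$. Condition (4c) makes these mixtures add up correctly at every neighbor of $j$. By (4b) and (4c), $\mu^j_{CD}>0$ forces both $C$ and $D$ to be active.

**Lemma 2.** *Let $\gamma\ge0$ satisfy (4a). Then $\gamma$ extends to a fractional clustering in each of the following cases:*

1. *$\gamma$ is the indicator of a partition;*
2. *for every active $C$, each $j\in\partial C$ has exactly one neighbor in $C$.*

*Proof.* In case 1, take $\mu^j_{CD}=\gamma_C\gamma_D$.

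In case 2 we follow [10]. For adjacent $i,j$, let $\theta_{ij}=\sum_{C\ni i,\,C\not\ni j}\gamma_C$. By (4a), $\theta_{ij}=\theta_{ji}$. For active $C$ and $j\in\partial C$, let $i$ be the neighbor of $j$ in $C$, so that $\theta_{ij}>0$, and put

$$
\mu^j_{CD}=\gamma_C\gamma_D[i\notin D]/\theta_{ij}.
$$

Put $\mu^j_{CD}=0$ for inactive $C$. Summing over $D$ gives (4b). Summing over $C$ gives (4c) when $\theta_{ij}>0$. When $\theta_{ij}=0$, both sides of (4c) vanish. ∎

### B. The Averaged Controller

Suppose each active cluster holds a state $\xi^C$ and proposes an input $\nu^C$. Their *averages* are

$$
x_i=\sum_{C\ni i}\gamma_C\xi_i^C,\qquad u_i=\sum_{C\ni i}\gamma_C\nu_i^C.\tag{5}
$$

Under the averaged input, a cluster generally does not receive the input it proposed, so its tube argument does not apply to the physical state. We apply that argument to the copy instead. For $j\in\partial C$, define

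$$
(\xi_j^C,\nu_j^C)=\frac1{\gamma_C}\sum_{D\ni j}\mu^j_{CD}\,(\xi_j^D,\nu_j^D),\tag{6}
$$

and advance the copy by

$$
\xi^{C+}=A_{CC}\xi^C+B_{CC}\nu^C+w^C,\qquad w^C=\sum_{j\in\partial C}(A_{Cj}\xi_j^C+B_{Cj}\nu_j^C).\tag{7}
$$

**Lemma 3.** *Let $(\gamma,\mu)$ be a fractional clustering, and let $(\xi^C,\nu^C)\in\mathcal X_C\times\mathcal U_C$ for every active $C$. Then $(x,u)\in\mathcal X\times\mathcal U$ and $w^C\in\mathcal W_C$. Moreover, the successor of $x$ under $u$ satisfies $x_i^+=\sum_{C\ni i}\gamma_C\xi_i^{C+}$.*

*Proof.* By (4a) and (4b), expressions (5) and (6) are convex combinations. This proves the inclusions. For $j\in\mathcal N_i$, equations (6) and (4c) give

$$
\begin{aligned}
\sum_{C\ni i}\gamma_C\xi_j^C
&=\sum_{D\ni i,j}\gamma_D\xi_j^D+\sum_{D\ni j}\ \sum_{C\ni i,\,C\not\ni j}\mu^j_{CD}\,\xi_j^D\\
&=\sum_{D\ni j}\gamma_D\xi_j^D=x_j.
\end{aligned}
$$

The same identity holds for the inputs, and for $j=i$ it is (5). Row $i$ of (7) reads

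$$
\xi_i^{C+}=\sum_{j\in\{i\}\cup\mathcal N_i}(A_{ij}\xi_j^C+B_{ij}\nu_j^C).
$$

Multiplying by $\gamma_C$ and summing over $C\ni i$ yields the right-hand side of (1). ∎

### C. The Characterization

**Theorem 1.** *Every family that carries a fractional clustering is safe for $G$. Conversely, suppose a family $\mathcal F$ of connected clusters carries none. Then there are a network on $G$, ingredients satisfying Assumption 1 on $\mathcal F$, and a state $x\in\mathcal X$ at which every $C\in\mathcal F$ is feasible, such that every input sequence violates a state constraint at time two.*

*Proof.* For sufficiency, start from $\xi^C=x_C$, which satisfies (5) by (4a). At each step, let every active cluster solve (2) at its copy and propose $\nu_0$ from (3). Apply the averaged input and advance the copies by (7).

By item 1 of Lemma 1, Lemma 3 applies. Hence the physical constraints hold, $w^C\in\mathcal W_C$, and the new copies average to the new state. By item 3 of Lemma 1, the new copies are feasible. Induction proves safety.

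For the converse, we turn a Farkas certificate into a network.

*Step 1: the certificate.* System (4) has no nonnegative solution. Assign multipliers $b_i$, $-\tau_C^j$ and $a^D_{ji}$ to (4a), (4b) and (4c), respectively. By Farkas' lemma, they can be chosen so that $\sum_ib_i<0$ and

$$
\sum_{i\in C\cap\mathcal N_j}a^D_{ji}\ge\tau_C^j\qquad(j\in\partial C\cap D),\tag{8}
$$

$$
\sum_{i\in C}b_i+\sum_{j\in\partial C}\tau_C^j-\sum_{j\in C}\ \sum_{i\in\mathcal N_j\setminus C}a^C_{ji}\ge0\qquad(C\in\mathcal F).\tag{9}
$$

Subtract a constant $c$ from every $a^D_{ji}$, and subtract $c\,|C\cap\mathcal N_j|$ from every $\tau_C^j$. This preserves (8). It also preserves (9), where each edge leaving $C$ contributes $-c+c$. Taking $c$ large and rescaling, we may assume

$$
\tau_C^j<0,\qquad|a^D_{ji}|\le1,\qquad|b_i|\le1.
$$

*Step 2: the network.* Put $T=7N^2$ and $H=3N+NT$. Agent $i$ has state $(d_i,p_i,q_i)$. For each neighbor $j$ it has two inputs $s_{ij}$ and $g_{ij}$, which are transfers from $i$ to $j$:

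$$
d_i^+=0,\qquad p_i^+=d_i+\sum_{j\in\mathcal N_i}(s_{ji}-s_{ij}),\qquad q_i^+=p_i+\sum_{j\in\mathcal N_i}(g_{ji}-g_{ij}).
$$

The state constraints are $|d_i|,|p_i|\le2H$ and $|q_i|\le H$. The set $\mathcal U_j$ is given by $|s_{ji}|\le1$, $|g_{ji}|\le T$ and

$$
\sum_{i\in C\cap\mathcal N_j}s_{ji}\ge\tau_C^j\quad\text{for all }C\in\mathcal F\text{ with }j\in\partial C.\tag{10}
$$

Since $\tau_C^j<0$, the origin lies in its interior.

Start from $d_i=b_i-H$ and $p_i=q_i=0$. Transfers cancel in the sum over all agents, so every input sequence gives

$$
\sum_iq_i(2)=\sum_ib_i-NH<-NH.
$$

Thus some constraint is violated at time two.

*Step 3: the tubes.* Fix $C\in\mathcal F$, and write $\langle p\rangle$ for the mean of $p\in\mathbb R^C$. Choose a rooted spanning tree of $C$. Let $\Lambda p$ be the internal transfers $g$ in which each nonroot agent sends its parent the sum of $p_j-\langle p\rangle$ over its subtree. These transfers turn $p$ into $\langle p\rangle\mathbf 1$. The map $\Lambda$ is linear, and $\|\Lambda p\|_\infty\le2N\|p\|_\infty$.

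Let $K_C$ apply $\Lambda$ to the $p$-component and set all other inputs to zero. We have $\mathcal W_C=\{0\}\times\mathcal W^p\times\mathcal W^q$, where the last two factors collect the incoming external $s$- and $g$-transfers. The error dynamics are nilpotent:

$$
e_d^+=0,\qquad e_p^+=e_d+w^p,\qquad e_q^+=\langle e_p\rangle\mathbf 1+w^q.
$$

They leave invariant the set

$$
\mathcal E_C=\{0\}\times\mathcal W^p\times(\langle\mathcal W^p\rangle\mathbf 1\oplus\mathcal W^q).
$$

For $e\in\mathcal E_C$, we have $|e_{p,i}|\le N$, $|e_{q,i}|\le N+NT$ and $\|K_Ce\|_\infty\le2N^2$. By (10), also

$$
e_{q,i}\ge\frac1{|C|}\sum_{j\in\partial C}\tau_C^j-T\,|\mathcal N_i\setminus C|.\tag{11}
$$

In particular, both tightened sets contain the origin in their interiors. The matrix $A_{CC}$ maps $(d,p,q)$ to $(0,d,p)$. Assumption 1 therefore holds with $K_{{\rm f},C}=0$, a small cube as terminal set, and $P_C$ from the Lyapunov equation.

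*Step 4: a candidate.* Take $z_0=x_C$. In $v_0$, set $g=0$ and $s_{ji}=a^C_{ji}$ for $j\in C$, $i\in\mathcal N_j$. This satisfies (10) by (8). Then $z_1=(0,\beta-H\mathbf 1,0)$, where

$$
\beta_i=b_i+\sum_{j\in\mathcal N_i\cap C}a^C_{ji}-\sum_{j\in\mathcal N_i}a^C_{ij},\qquad|\beta_i|\le2N.
$$

Internal transfers cancel, so (9) states that

$$
\sum_{i\in C}\beta_i+\sum_{j\in\partial C}\tau_C^j\ge0.\tag{12}
$$

In $v_1$, set $s=0$, use the internal transfers $\Lambda\beta$, and set $g_{ij}=-T$ for $j\notin C$. Then $z_2=(0,0,q)$ with

$$
q_i=-H+\langle\beta\rangle+T\,|\mathcal N_i\setminus C|.
$$

Set $v_t=0$ for $t\ge2$, so that $z_t=0$ for $t\ge3$.

It remains to check the tightened constraints. Let $e\in\mathcal E_C$.

- Adding $K_Ce$ to $v_t$ changes only internal $g$-transfers, which stay within $4N^2+2N^2<T$.
- The points $z_0+e$ and $z_1+e$ lie in $\mathcal X_C$, since $H+3N\le2H$ and $N+NT\le H$.
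- For $z_2+e$, inequalities (11) and (12) give $q_i+e_{q,i}\ge-H$. Also $q_i+e_{q,i}\le-H+3N+2NT\le H$.

Hence every $C\in\mathcal F$ is feasible at $x$. ∎

**Remark 1.** On a ring with $N\ge4$, the adjacent pairs with weights $1/2$ satisfy case 2 of Lemma 2, so they form a safe family. For odd $N$ they contain no partition.

On a triangle, (4a) also forces the weights $1/2$. However, both pairs containing agent 3 meet $C=\{1,2\}$. Thus (4c) gives $\mu^3_{CD}=0$ for both, contradicting (4b), and the family is unsafe. Informally, agent 3 can move a resource between agents 1 and 2. The pair $\{1,2\}$ can undo any such move, while each other pair counts on a move in its own favor.

**Remark 2.** Deciding whether a family of sets contains a partition is the NP-complete exact cover problem [13]. By Theorem 1, deciding whether a listed family of connected clusters is safe takes polynomial time.

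## IV. Dynamic Fractional Clustering Algorithm

We now let the weights change online. We first give the selection rule and then establish its guarantees.

### A. Switching Criterion

A *lift* of $x$ is a fractional clustering on $\mathcal C_{\rm adm}$, together with states $\xi^C\in\mathcal X_C^{\rm feas}$ of the active clusters whose average is $x$. Let $\mathcal X_{\rm frac}$ be the set of states that have a lift.

An *offer* $o$ consists of a cluster $C_o$, a state $\xi^o$ and a candidate at $\xi^o$. Its upper bound is denoted by $\bar J_o$. At time $k$, each admissible cluster may make one *fresh* offer, with $\xi^o=x_{C_o}(k)$. Each previously active cluster also makes an *inherited* offer, consisting of its advanced copy and shifted candidate. The selection is the linear program

$$
\begin{aligned}
\mathcal G(k)=\min_{\alpha,\gamma,\mu\ge0}\quad&\sum_o\alpha_o\bar J_o+\sum_C\gamma_Cf_{\rm com}(C)\\
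\text{s.t.}\quad&\text{(4a)–(4c)},\qquad\gamma_C=\sum_{o:\,C_o=C}\alpha_o,\\
&\sum_{o:\,C_o\ni i}\alpha_o\xi_i^o=x_i(k)\qquad(i\in\mathcal N).
\end{aligned}\tag{13}
$$

With $M=|\mathcal C_{\rm adm}|$, it has $O(NM^2)$ variables and $O(N^2M+\dim x)$ equations.

**Algorithm 1** (Dynamic fractional clustering). Take the first inherited offers from a lift of $x(0)$, with any candidates. For $k=0,1,\dots$:

1. Collect the offers and solve (13).
2. For each active $C$, average its offers with weights $\alpha_o/\gamma_C$, obtaining $\xi^C$ and $(\tilde{\mathbf z}^C,\tilde{\mathbf v}^C)$.
3. For each active $C$, solve (2) at $\xi^C$ and let $\nu^C$ be the input $\nu_0$ of (3).
4. Apply $u_i(k)=\sum_{C\ni i}\gamma_C\nu_i^C$.
5. Advance the copies by (7) and shift the optimizers to form the next inherited offers.

The constraints of (2) are jointly convex in $(\xi,\mathbf z,\mathbf v)$. Step 2 therefore yields a candidate at $\xi^C$, and hence a lift of $x(k)$. Convexity of $\bar J_C$ gives

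$$
\sum_C\gamma_C\bar J_C(\tilde{\mathbf z}^C,\tilde{\mathbf v}^C)\le\sum_o\alpha_o\bar J_o.\tag{14}
$$

### B. Theoretical Guarantees

Assumption 1 is in force throughout this subsection.

*1) Predicted performance.* Hold $(\gamma,\mu)$ fixed and run the copies for $N_{\rm p}$ steps under (3) and (7). Let $J_{\rm alg}$ be the stage cost of the averaged trajectory. Define

$$
\Delta(k)=\sum_o\alpha_o\Big(\bar J_o-\sum_{i\in C_o}J_i^{\min}(x_i(k))\Big).
$$

**Theorem 2.** *Suppose (13) is feasible at time $k$. Let $J_{\rm cen}$ be the $N_{\rm p}$-step stage cost of any admissible trajectory from $x(k)$, such as the centralized MPC prediction. Then the averaged prediction is admissible, and*

$$
J_{\rm alg}\le J_{\rm cen}+\Delta(k).
$$

*For every partition $\mathcal P$ whose clusters have offers at their physical states, with $\delta_C$ evaluated on those offers,*

$$
\Delta(k)+\sum_C\gamma_Cf_{\rm com}(C)\le\sum_{C\in\mathcal P}\big(\delta_C+f_{\rm com}(C)\big).
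$$

*Proof.* Apply item 1 of Lemma 1 and Lemma 3 alternately along the horizon. This shows that all $w_t^C\in\mathcal W_C$ and that the average is an admissible trajectory of (1). By convexity of each $\ell_i$, item 2 of Lemma 1 and (14),

$$
J_{\rm alg}\le\sum_C\gamma_C\sum_{t<N_{\rm p}}\ell_C(\xi_t^C,\nu_t^C)\le\sum_o\alpha_o\bar J_o.
$$

By (4a), the last sum equals $\Delta(k)+\sum_iJ_i^{\min}(x_i(k))$, which is at most $\Delta(k)+J_{\rm cen}$.

For the second claim, Lemma 2 shows that $\mathcal P$ defines a feasible point of (13). Compare objective values and subtract $\sum_iJ_i^{\min}(x_i(k))$. ∎

*2) Recursive feasibility.*

**Theorem 3.** *If $x(0)\in\mathcal X_{\rm frac}$, then every problem in Algorithm 1 has a solution. Moreover, $x(k)\in\mathcal X_{\rm frac}\subseteq\mathcal X$ and $u(k)\in\mathcal U$ for all $k$.*

*Proof.* The initial lift is feasible for (13) at time zero. Suppose (13) is feasible at time $k$. Its feasible set is compact, so the minimum is attained. Step 2 gives a lift, so the problems in step 3 have solutions.

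By Lemmas 1 and 3, the constraints hold at time $k$, the advanced copies average to $x(k+1)$, and the shifted sequences are candidates at those copies. Giving each inherited offer the weight $\gamma_C(k)$ and keeping $\mu(k)$ is therefore feasible at time $k+1$. ∎

*3) Practical stability under switching.* Let $r_C=\max_{e\in\mathcal E_C}\|e\|$, and let $r$ be the maximum of $(\sum_C\gamma_Cr_C^2)^{1/2}$ over fractional clusterings. Restricting this maximum to partitions gives the radius in [1], so $r$ may be larger.

**Theorem 4.** *If $x(0)\in\mathcal X_{\rm frac}$, then $\mathcal G(k)$ is nonincreasing and $\limsup_{k\to\infty}\|x(k)\|\le r$.*

*Proof.* Let $(z_0^{C\star},v_0^{C\star})$ be the first optimal nominal pair of $C$ at time $k$. Evaluate (13) at the feasible point constructed in the preceding proof. Item 3 of Lemma 1 and (14) give

$$
\mathcal G(k+1)\le\mathcal G(k)-\sum_C\gamma_C(k)\,\ell_C(z_0^{C\star},v_0^{C\star}).
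$$

Since $\mathcal G\ge0$, the decrements are summable. As $Q_i\succ0$, it follows that $\sum_C\gamma_C(k)\|z_0^{C\star}\|^2\to0$. Finally, $\xi^C-z_0^{C\star}\in\mathcal E_C$, so Jensen's and Minkowski's inequalities yield

$$
\|x(k)\|\le\Big(\sum_C\gamma_C\|\xi^C\|^2\Big)^{1/2}\le\Big(\sum_C\gamma_C\|z_0^{C\star}\|^2\Big)^{1/2}+r.
$$

Letting $k\to\infty$ proves the claim. ∎

**Remark 3** (Communication). Subtracting (1) from (7) gives

$$
\xi_i^{C+}=x_i^++\sum_{j\in\{i\}\cup\mathcal N_i}\big(A_{ij}(\xi_j^C-x_j)+B_{ij}(\nu_j^C-u_j)\big).
$$

Term $j$ vanishes if agent $j$ belongs to only one active cluster. Updating the copies thus requires one message from each shared agent to each of its neighbors, and none for a partition.

Program (13) charges $f_{\rm com}(C)$ in proportion to $\gamma_C$, although an active cluster uses all its links. If the penalty is replaced by $\sum_{\gamma_C>0}f_{\rm com}(C)$, Theorems 2–4 hold with the same proofs, the minimum being attained by lower semicontinuity. The selection is then a mixed-integer program.

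## V. Comparison with Partitions

### A. Size of the Domain

The algorithm of [1] can be started on the set $\mathcal X_{\rm part}$, the union of $\prod_{C\in\mathcal P}\mathcal X_C^{\rm feas}$ over admissible partitions. Interpolating between whole partitions, in the manner of [8], gives its convex hull. We compare $\mathcal X_{\rm frac}$ with this larger set. The greedy argument and the projective planes below are standard tools for fractional matchings; see [14].

**Theorem 5.**

1. *Under Assumption 1, $\mathcal X_{\rm frac}$ is convex and contains $\operatorname{conv}\mathcal X_{\rm part}$. If the tubes and terminal sets are polytopes given by inequalities, a lift can be found by one linear program of size polynomial in the data of the cluster problems.*
2. *Under Assumption 1, if all singletons are admissible and all admissible clusters have at most $L$ agents, then $\mathcal X_{\rm frac}\subseteq L\operatorname{conv}\mathcal X_{\rm part}$.*
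3. *If $L-2$ is a prime power, there are a network and ingredients satisfying Assumption 1, with $\mathcal C_{\rm adm}$ consisting of all clusters of at most $L$ agents, such that $\mathcal X_{\rm frac}\not\subseteq(L-2)\operatorname{conv}\mathcal X_{\rm part}$.*

*Proof.* 1) In the variables $y^C=\gamma_C\xi^C$, a lift is described by (4), $x_i=\sum_{C\ni i}y_i^C$ and $y^C\in\gamma_C\mathcal X_C^{\rm feas}$. The last condition defines a convex cone in $(\gamma_C,y^C)$. In the polytopic case, it is obtained by multiplying the right-hand sides of the inequalities in (2) by $\gamma_C$. Boundedness forces $y^C=0$ when $\gamma_C=0$. Finally, Lemma 2 gives $\mathcal X_{\rm part}\subseteq\mathcal X_{\rm frac}$.

2) Fix a direction $c$, and let $h_C=\max\{c_C^\top\xi:\xi\in\mathcal X_C^{\rm feas}\}\ge0$. Scan the clusters in order of decreasing $h_C$, and keep each one that is disjoint from those already kept. Since singletons are admissible, this yields a partition $\mathcal P$. Every $C$ meets some $D\in\mathcal P$ with $h_D\ge h_C$. Hence, for $x\in\mathcal X_{\rm frac}$,

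$$
c^\top x\le\sum_C\gamma_Ch_C\le\sum_{D\in\mathcal P}h_D\sum_{i\in D}\sum_{C\ni i}\gamma_C\le L\sum_{D\in\mathcal P}h_D\le L\max_{y\in\mathcal X_{\rm part}}c^\top y.
$$

Since $\operatorname{conv}\mathcal X_{\rm part}$ is compact, the inclusion follows by separation.

3) Put $m=L-1$. A projective plane of order $L-2$ has $n=m^2-m+1$ points and $n$ lines. Each line has $m$ points, each point lies on $m$ lines, and any two lines share exactly one point. Let $G$ be its incidence graph, and let $\varepsilon>0$.

A point agent $i$ has a scalar state with $x_i^+=0$ and $|x_i|\le1$, and an input $u_i\in[-\varepsilon,1]$. A line agent $j$ has an input in $[-1,1]$ with no effect, and states $d_j$ and $q_{ji}$, $i\in\mathcal N_j$, with

$$
d_j^+=0,\qquad q_{ji}^+=d_j-u_i,\qquad|d_j|\le1,\qquad q_{ji}\in[-2,2\varepsilon].
$$

For every cluster, $A_{CC}^2=0$, $A_{CC}\mathcal W_C=\{0\}$, and $\mathcal W_C$ lies in the interior of $\mathcal X_C$. Assumption 1 thus holds with zero gains, $\mathcal E_C=\mathcal W_C$ and a small terminal cube.

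The star $\{j\}\cup\mathcal N_j$ of a line has $L$ agents and no disturbance. It is feasible at $d_j=1$, with all other coordinates zero, by taking $u_i=1$ at the first step. Give each star the weight $1/m$ and this state. Give each line singleton the weight $1-1/m$ and the zero state. Case 2 of Lemma 2 applies, because two lines share only one point. Therefore the state $x^\circ$ with all $d_j=1/m$ and all other coordinates zero lies in $\mathcal X_{\rm frac}$. It satisfies

$$
\sum_jd_j=n/m=L-2+1/m.
$$

Now suppose a feasible cluster contains a line $j$ but misses one of its points $i$. It must tolerate $u_i=-\varepsilon$, so item 1 of Lemma 1 forces $d_j\le\varepsilon$. An admissible cluster containing a star equals that star, and any two stars intersect. On $\mathcal X_{\rm part}$, at most one line therefore has $d_j>\varepsilon$. Thus $\sum_jd_j\le1+n\varepsilon$ on $\operatorname{conv}\mathcal X_{\rm part}$. Taking $\varepsilon$ small proves the claim. ∎

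In this example, $x^\circ\notin\theta\mathcal X_{\rm part}$ for $0<\theta<1/(m\varepsilon)$. Relative to the domain of [1] itself, the enlargement is therefore unbounded for fixed $L$.

### B. A Ring on Which Only Centralized Partitioning Works

**Proposition 1.** *For every odd $N\ge5$, there are a network on the $N$-ring, ingredients satisfying Assumption 1 for all clusters, and a state $x$ at which all adjacent pairs are feasible. Algorithm 1 can thus be started at $x$ using pairs only. No partition other than $\{\mathcal N\}$ is feasible at $x$, for any ingredients satisfying Assumption 1. Nor does $x$ lie in the convex hull of these partitions' domains.*

*Proof.* Agent $i$ has state $(d_i,q_i)$ and divides a resource between its two neighbors:

$$
d_i^+=0,\qquad q_i^+=d_i-u^{\rm R}_{i-1}-u^{\rm L}_{i+1}.
$$

The constraints are $|d_i|\le6$, $|q_i|\le5$, $u_i^{\rm L},u_i^{\rm R}\ge-1$ and $u_i^{\rm L}+u_i^{\rm R}\le1$. Disturbances affect only the $q$-coordinates, with values in $[-4,2]$. As above, Assumption 1 holds with zero gains, $\mathcal E_C=\mathcal W_C$ and a small terminal cube.

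Let $x_i=(6,0)$ for all $i$. For an adjacent pair, the tightened range of each $q$-coordinate is $[-3,4]$. Let each member first give $2$ to its partner and $-1$ to its other neighbor, and apply zero afterwards. Its nominal states are $(6,0),(0,4),(0,0),\dots$, so the pair is feasible. Remark 1 then provides a lift.

Any partition other than $\{\mathcal N\}$ cuts the ring into maximal arcs, each contained in one cluster. Some arc has odd length; label it $1,\dots,2m+1$. Its cluster must tolerate $u_0^{\rm R}=u_{2m+2}^{\rm L}=-1$. Whatever admissible input the cluster applies,

$$
\sum_{a=0}^mq_{2a+1}^+=6(m+1)+2-\sum_{a=1}^m(u_{2a}^{\rm L}+u_{2a}^{\rm R})\ge5(m+1)+3.
$$

Some $q_i^+$ then exceeds $5$, so the cluster is infeasible by item 1 of Lemma 1.

This argument uses only that all $d_i=6$. In any convex combination of points of $\mathcal X$ equal to $x$, every point with positive weight has this property. This proves the last claim. ∎

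## VI. Conclusion

Disjointness is not needed for cluster-level tube controllers to certify a network. For connected clusters, the exact requirement over all linear networks on a graph is solvability of the linear system (4). Its solutions can be implemented by averaging, which turns online selection into a linear program and makes the domain convex. The cluster ingredients need no redesign.

Two questions remain open. The first is whether selection can be approximated efficiently when every link in use is charged in full. The second is the exact worst-case factor in Theorem 5, which lies in $(L-2,L]$ when $L-2$ is a prime power.
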